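# POMRL Revisited: A Short Proof of the Average Planning Loss Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the guarantee of Khetarpal et al. for POMRL, an algorithm that plans in a sequence of similar Markov decision processes by shrinking each empirical transition model toward the average of the earlier ones. We give a short, self-contained proof of their bound on the average planning loss. Once the tasks are held fixed, the estimator is a weighted average of independent samples, and one application of Hoeffding's inequality controls it. The argument gives explicit constants, bounds the loss of every individual task, and needs no distribution over tasks. We also settle the meaning of the parameter $\Sigma$ in the bound. The result holds when $\Sigma$ is a Hoeffding constant of the samples, which is how the original proof uses it, and can fail when $\Sigma$ is only the diameter of a small set of feasible models.

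## 1 Introduction

*Meta-reinforcement learning* aims to make a new task cheaper by reusing data from related ones. For a model-based agent, the gain shows up in the planning horizon. Model errors compound along a trajectory, so an agent with little data may do better by planning with a *guidance* discount factor $\gamma$ below the *evaluation* discount factor $\gamma_{\rm eval}$ (Jiang et al., 2015). Data from similar tasks improves the model and permits a larger $\gamma$.

Khetarpal et al. (2022) quantify this effect. Their main theorem bounds the average planning loss of the algorithm POMRL in terms of the number of tasks $T$, the sample size $m$ and a task-similarity parameter $\sigma$. Their proof, the only one we know of, shows that the learned prior approaches the mean of the task distribution. It introduces an oracle estimator and a denoised average, and splits the model error into four terms. Three of these get separate concentration arguments, one through a martingale inequality with exceptional events (Tao & Vu, 2015, Proposition 34). Three lemmas of Jiang et al. (2015) then convert model error into planning loss. This note starts from the following question:

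> *Does the analysis need to show that the task distribution is learned at all?*

It does not. The bound already pays a term of order $\sigma$ for the distance between the current task and the mean task. The same price covers the distance between the current task and every earlier task. We may therefore fix the tasks, and only the simulator noise remains to be controlled. **The contributions** are the following:

- We prove the bound from two short lemmas, using one concentration inequality and one union bound. The complete proof is Appendix B.
- The same proof gives a bound for each task, for all guidance discount factors at once, and for any fixed sequence of similar tasks.
- We show why $\Sigma$ has to be read as a noise parameter, and give a range in which it may also be read as a diameter (Sec. 4).

The tools are classical. In particular, the treatment of weighted averages comes from work on learning from multiple sources, credited in Appendix A.

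## 2 Preliminaries

**Reinforcement Learning.** An MDP $M$ has $S$ states, $A$ actions, known rewards $R(s,a)\in[0,1]$ and transition distributions $P_{s,a}$. A policy $\pi$ maps states to actions. It induces a stochastic matrix $K$ and a reward vector $r\in[0,1]^S$, and its value at discount $\gamma\in[0,1)$ is
$$V^\pi_{M,\gamma}=\sum_{k\ge0}\gamma^kK^kr .$$
We write $\pi^\star_{M,\gamma}$ for any optimal policy, that is, one maximizing all coordinates of this vector. Such a policy exists in every finite discounted MDP (Puterman, 1994). Inequalities between vectors are coordinatewise.

**Planning loss.** Fix $0\le\gamma\le\gamma_{\rm eval}<1$. An agent that plans in an estimate $\hat M$ with discount $\gamma$ loses
$$\mathcal L(\hat M,\gamma\mid M)=\Big\|V^{\pi^\star_{M,\gamma_{\rm eval}}}_{M,\gamma_{\rm eval}}-V^{\pi^\star_{\hat M,\gamma}}_{M,\gamma_{\rm eval}}\Big\|_\infty .$$
The cost of shortening the horizon will be
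$$b(\gamma)=\sum_{k\ge0}\big(\gamma_{\rm eval}^k-\gamma^k\big)=\frac{\gamma_{\rm eval}-\gamma}{(1-\gamma_{\rm eval})(1-\gamma)} .$$

**Hoeffding's inequality.** We say that a random variable $Y$ has *Hoeffding constant* $\Sigma$ if $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\Sigma/8}$ for all real $\lambda$. A variable with values in an interval of length $d$ has constant $d^2$ (Hoeffding, 1963). Let $Y_1,\dots,Y_n$ be independent with constant $\Sigma$. Multiplying moment generating functions and applying Markov's inequality gives the usual bound: for $v\in\mathbb R^n$ and $u>0$,
$$\mathbb P\Big(\sum_k v_k(Y_k-\mathbb EY_k)>\|v\|_2\sqrt{\Sigma u/2}\Big)\le e^{-u}. \tag{1}$$

**Online Meta-Learning and Regret.** The agent meets tasks $M_1,\dots,M_T$ that share everything except their transition models $P^1,\dots,P^T$. In task $t$, a simulator returns $m$ draws $X^{t,1}_{s,a},\dots,X^{t,m}_{s,a}$ from each $P^t_{s,a}$. Given the task sequence, all draws are independent and have these laws. The agent forms an estimate $\hat M_t$, and its regret is the average planning loss
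$$\bar{\mathcal L}=\frac1T\sum_{t=1}^T\mathcal L(\hat M_t,\gamma\mid M_t).$$

Our target is the following statement, whose assumptions and algorithm are given in Sec. 3. The notation $\tilde O$ hides universal constants and polylogarithmic factors in $S,A,T,1/\delta$.

**Theorem 1** (Khetarpal et al., 2022, Theorem 2). *With probability at least $1-\delta$, POMRL$(\sigma)$ satisfies*
$$\bar{\mathcal L}\le b(\gamma)+\frac{2\gamma S}{(1-\gamma)^2}\,\tilde O\left(\frac{\sigma+\sqrt{\frac1T}\Big(\sigma+\sqrt{\sigma^2+\frac\Sigma m}\Big)}{\sigma^2m+1}+\frac{\sigma^2m\sqrt{\frac\Sigma m}}{\sigma^2m+1}\right). \tag{2}$$

## 3 Planning with a Weighted Average of Tasks

We state the assumptions in Sec. 3.1, rewrite the estimator in Sec. 3.2, and give an explicit form of Theorem 1 in Sec. 3.3.

### 3.1 Structural Assumption Across Tasks

Khetarpal et al. draw the tasks from a distribution with mean $P^o$, and assume that $\|P^t_{s,a}-P^o_{s,a}\|_\infty\le\sigma$ almost surely. We use only the consequence
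$$\|P^t_{s,a}-P^j_{s,a}\|_\infty\le2\sigma\qquad\text{for all }t,j,s,a. \tag{3}$$

We let $\Sigma$ be any number that, given the tasks, is a Hoeffding constant for every indicator $\mathbf 1\{X^{t,i}_{s,a}=s'\}$. **The value $\Sigma=1$ is always valid**, so this places no restriction on the tasks. Khetarpal et al. introduce $\Sigma\le1$ as the diameter of the set of feasible models, equal to $1$ for the whole simplex, and then use it as the constant in Hoeffding's inequality. Sec. 4 compares the two readings.

### 3.2 Our Approach

Let $\bar P^t$ be the empirical transition model of task $t$. POMRL$(\sigma)$ plans with $\hat P^1=\bar P^1$ in the first task, so that its mixing rate is $\alpha_1=0$. For $t\ge2$ it plans with
$$\hat P^t=(1-\alpha_t)\bar P^t+\frac{\alpha_t}{t-1}\sum_{j<t}\bar P^j,\qquad \alpha_t=\frac1{c_t\sigma^2m+1}. \tag{4}$$
The original text takes $c_t=1+1/t$, and its pseudocode takes $c_t=1+1/(t-1)$. We allow any deterministic $c_t\in[1,2]$.

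**One average.** We read (4) as $\hat P^t=\sum_{j\le t}w_j\bar P^j$ for a deterministic probability vector $w$. Given the tasks, each entry of $\hat P^t$ is a weighted sum of $mt$ independent indicators. Its bias is at most $2\sigma\alpha_t$ by (3), and its noise is of order $\|w\|_2\sqrt{\Sigma/m}$ by (1). These two quantities account for the whole $\tilde O$ term in (2).

### 3.3 Average Regret Bound

**Theorem 2.** *Assume (3). Let $\delta\in(0,1)$, $\ell=\log(2S^2AT/\delta)$ and*
$$\varepsilon_t=\frac{2\sigma+\big(\sigma^2m+1/\sqrt t\big)\sqrt{2\Sigma\ell/m}}{\sigma^2m+1}.$$
*With probability at least $1-\delta$, POMRL$(\sigma)$ satisfies, for all $t\le T$ and all $\gamma\in[0,\gamma_{\rm eval}]$,*
$$\mathcal L(\hat M_t,\gamma\mid M_t)\le b(\gamma)+\frac{2\gamma S}{(1-\gamma)^2}\,\varepsilon_t, \tag{5}$$
*and consequently*
$$\bar{\mathcal L}\le b(\gamma)+\frac{2\gamma S}{(1-\gamma)^2}\cdot\frac{2\sigma+\big(\sigma^2m+2/\sqrt T\big)\sqrt{2\Sigma\ell/m}}{\sigma^2m+1}. \tag{6}$$

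The proof is in Appendix B. Since $2\ell\ge1$ and $\sqrt{\Sigma/m}\le\sqrt{\sigma^2+\Sigma/m}$, the last fraction in (6) is at most $2\sqrt{2\ell}$ times the expression inside $\tilde O$ in (2). **Theorem 2 therefore implies Theorem 1.**

**Implications for the planning horizon.** The event in Theorem 2 does not depend on $\gamma$. Hence (5) also applies when the agent chooses a different $\gamma_t\le\gamma_{\rm eval}$ in each task, even after seeing the data.

**Implications for the task sequence.** The tasks need not be independent or identically distributed. They may drift, or be chosen in advance by an adversary, provided that (3) holds.

## 4 The Role of $\Sigma$

This section is not needed for the proof of Theorem 2. Suppose that all the distributions $P^t_{s,a}$ lie in a feasible set of sup-norm diameter $d$. A small $d$ does not make the samples less noisy: two nearly fair coins are close to each other, yet each toss has variance about $1/4$. So $d$ need not be a Hoeffding constant, and one may ask whether (2) holds with $\Sigma=d$ nonetheless.

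**Proposition 1.**

1. *Theorem 2 always holds with $4/S$ in place of $\Sigma$. In particular, (2) holds with $\Sigma=d$ whenever $d\ge1/S$.*
2. *Without a lower bound on $d$, the bound (2) with $\Sigma=d$ is false, already for $S=A=2$ and $T=1$.*

The proof is in Appendix C. By the second part, no proof can establish (2) for all diameters, which is why Sec. 3.1 defines $\Sigma$ by the role it plays in the original argument.

## 5 Discussion and Future Work

The guarantee for POMRL rests on two properties of its weights: the mass placed on earlier tasks and the Euclidean norm. Convergence of the learned prior plays no part.

**Unknown task similarity:** like the original theorem, ours assumes that $\sigma$ is known. The variant ada-POMRL estimates $\sigma$ from the samples, which makes the weights random, so (1) no longer applies directly. **Larger drift:** the proof of Lemma 2 extends to any deterministic weights. Sliding windows are thus a natural candidate when only nearby tasks are similar.

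## References

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

K. Crammer, M. Kearns, and J. Wortman. Learning from data of variable quality. In *Advances in Neural Information Processing Systems 18*, 2005.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. In *AAMAS*, 2015.

N. Jiang, S. Singh, and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. In *IJCAI*, 2016.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

K. Khetarpal, C. Vernade, B. O'Donoghue, S. Singh, and T. Zahavy. POMRL: No-regret learning-to-plan with increasing horizons. arXiv:2212.14530, 2022. Later published in *Transactions on Machine Learning Research*, 2023. Our numbering and comparisons refer to the arXiv version.

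R. Lefebvre and A. Durand. On shallow planning under partial observability. arXiv:2407.15820, 2024.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. arXiv:1205.4343, 2012.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

T. Tao and V. Vu. Random matrices: Universality of local spectral statistics of non-Hermitian matrices. *Annals of Probability*, 43:782–874, 2015.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.

## A Additional Related Work

**Learning from Multiple Sources.** Crammer et al. (2005) estimate the bias of a coin from corrupted sources by trading their disparity against sampling error. Ben-David et al. (2010) apply Hoeffding's inequality to convex combinations of source and target samples. Mohri & Muñoz Medina (2012) bound the error under drift by a weighted discrepancy plus a multiple of $\|w\|_2$. Lemma 2 is an instance of this method. Our observation is that, applied to the weights of POMRL, it yields the entire meta-learning bound.

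**Planning with Inaccurate Models.** Lemma 1 combines the simulation lemma (Kearns & Singh, 2002) with the one-sided comparison of discount factors used by Jiang et al. (2015), and we claim no novelty for it. The step-by-step comparison of the two chains appears, for example, in Lobel & Parr (2024), who also sharpen it. Jiang et al. (2016) and Lefebvre & Durand (2024) refine single-task bounds using structural parameters of the MDP.

## B Concentration Bound and Proof of Theorem 2

### B.1 Proof of Theorem 2

We first turn model error into planning loss.

**Lemma 1.** *If $\|\hat P_{s,a}-P_{s,a}\|_1\le\eta$ for all $s,a$, then for every $\gamma\in[0,\gamma_{\rm eval}]$,*
$$\mathcal L(\hat M,\gamma\mid M)\le b(\gamma)+\frac{2\gamma\eta}{(1-\gamma)^2}.$$

*Proof.* Fix a policy $\pi$, with reward vector $r$ and transition matrices $K$ in $M$ and $\hat K$ in $\hat M$. We have $K^kr\in[0,1]^S$ and
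$$K^{k+1}r-\hat K^{k+1}r=(K-\hat K)K^kr+\hat K\big(K^kr-\hat K^kr\big),$$
so $\|K^kr-\hat K^kr\|_\infty\le k\eta$ by induction. Put $D=\sum_kk\gamma^k\eta=\gamma\eta/(1-\gamma)^2$. Then every coordinate of
$$V^\pi_{M,\gamma_{\rm eval}}-V^\pi_{\hat M,\gamma}=\sum_{k\ge0}\big(\gamma_{\rm eval}^k-\gamma^k\big)K^kr+\sum_{k\ge0}\gamma^k\big(K^kr-\hat K^kr\big)$$
lies in $[-D,\;b(\gamma)+D]$. Apply this to $\pi^\star=\pi^\star_{M,\gamma_{\rm eval}}$ and to $\hat\pi=\pi^\star_{\hat M,\gamma}$, using the optimality of $\hat\pi$ in between:
$$V^{\pi^\star}_{M,\gamma_{\rm eval}}\le V^{\pi^\star}_{\hat M,\gamma}+b(\gamma)+D\le V^{\hat\pi}_{\hat M,\gamma}+b(\gamma)+D\le V^{\hat\pi}_{M,\gamma_{\rm eval}}+b(\gamma)+2D .$$
Since also $V^{\hat\pi}_{M,\gamma_{\rm eval}}\le V^{\pi^\star}_{M,\gamma_{\rm eval}}$, the lemma follows. ∎

*Proof of Theorem 2.* On the event of Lemma 2 below, Lemma 1 applies to every task $t$ with $\eta=S\varepsilon_t$, which gives (5). Averaging over $t$ and using $\sum_{t\le T}1/\sqrt t\le2\sqrt T$ gives (6). ∎

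### B.2 Concentration of the Model Estimator

**Lemma 2.** *With probability at least $1-\delta$, we have $|\hat P^t_{s,a}(s')-P^t_{s,a}(s')|\le\varepsilon_t$ for all $t,s,a,s'$.*

*Proof.* Condition on the tasks. Fix $t$ and an entry $(s,a,s')$, which we drop from the notation. With $w_t=1-\alpha_t$ and $w_j=\alpha_t/(t-1)$ for $j<t$,
$$\hat P^t-P^t=\underbrace{\sum_{j<t}w_j\big(P^j-P^t\big)}_{\text{bias}}+\underbrace{\sum_{j\le t}w_j\big(\bar P^j-P^j\big)}_{\text{noise }\xi}. \tag{7}$$
By (3), the bias is at most $2\sigma\alpha_t\le2\sigma/(\sigma^2m+1)$ in absolute value.

The noise is a sum of $mt$ independent centered indicators with coefficients $w_j/m$, and the vector of these coefficients has norm $\|w\|_2/\sqrt m$. By (1), applied to $\xi$ and $-\xi$,
$$|\xi|\le\|w\|_2\sqrt{\Sigma\ell/(2m)} \tag{8}$$
except with probability $2e^{-\ell}=\delta/(S^2AT)$. For $t\ge2$, the condition $1\le c_t\le2$ gives
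$$\|w\|_2\le(1-\alpha_t)+\frac{\alpha_t}{\sqrt{t-1}}\le\frac{2\big(\sigma^2m+1/\sqrt t\big)}{\sigma^2m+1}.$$
For $t=1$ the last expression equals $2$, so it again bounds $\|w\|_2=1$. Adding bias and noise gives $\varepsilon_t$. A union bound over the $S^2AT$ choices of $(t,s,a,s')$ proves the claim given the tasks, and hence unconditionally. ∎

## C Proof of Proposition 1

**Part 1.** We bound a whole row of the noise at once, as in Weissman et al. (2003). Condition on the tasks, fix $(t,s,a)$, and regard $\xi$ in (7) as a vector indexed by $s'$. Then $\|\xi\|_1=\max_{f\in\{\pm1\}^S}\langle f,\xi\rangle$. The variables $f(X^{j,i}_{s,a})$ have Hoeffding constant $4$, so (1) with $u=S\ell$ gives
$$\langle f,\xi\rangle\le\|w\|_2\sqrt{2S\ell/m}=S\,\|w\|_2\sqrt{(4/S)\,\ell/(2m)}$$
except with probability $e^{-S\ell}$. Over all $(f,t,s,a)$, the failure probability is at most $SAT(2e^{-\ell})^S\le\delta$.

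The right-hand side above is $S$ times that of (8), with $4/S$ in place of $\Sigma$. The bounds on the bias and on $\|w\|_2$ are unchanged. Thus $\|\hat P^t_{s,a}-P^t_{s,a}\|_1\le S\varepsilon_t$ with the same replacement, and Lemma 1 gives (5) and (6). Finally, $d\ge1/S$ implies $4/S\le4d$, which costs only a factor $2$ in (2).

**Part 2.** Take states $\{0,1\}$, actions $\{+,-\}$, rewards $R(s,a)=s$, $\gamma=\gamma_{\rm eval}=1/2$, $T=1$ and
$$P_{s,\pm}(1)=\frac{1\pm d}2,\qquad d=\frac1{\sqrt m}.$$
These distributions form a feasible set of diameter $d$. Let the task distribution be the point mass at this model, and take any $\sigma\in[0,1/m]$. For $\delta=0.05$, the right-hand side of (2) with $\Sigma=d$ is $O(m^{-3/4})$.

In any model with these rewards, a policy that moves from $s$ to state $1$ with probability $p_s$ satisfies
$$V(1)-V(0)=\frac1{1-\gamma(p_1-p_0)}>0 .$$
An optimal policy therefore picks, in each state, an action with the largest probability of reaching state $1$. In the true model this action is $+$, and the optimal values satisfy $V(1)-V(0)=1$. Any policy that plays $-$ in state $0$ thus loses at least $\gamma d=1/(2\sqrt m)$.

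POMRL plays $-$ in state $0$ whenever $\bar P_{0,+}(1)-\bar P_{0,-}(1)<0$. This difference is an average of $m$ independent variables bounded by $1$, with mean $1/\sqrt m$ and variance $(1-d^2)/(2m)$. By the Lindeberg central limit theorem, the probability that it is negative tends to $\mathbb P(Z<-\sqrt2)>0.07$, where $Z$ is standard normal. For large $m$, the loss is therefore at least $1/(2\sqrt m)$ with probability greater than $\delta$, which contradicts the $O(m^{-3/4})$ bound. ∎
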